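\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tsp}{\mathsf{T}}
\newcommand{\veps}{\varepsilon}
\newcommand{\R}[1]{\mathbb{R}^{#1}}

\begin{document}

\title{The Spectral Form and Computational Cost of\\ Targeted Principal Components Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Targeted principal components regression fits $k$ components by maximizing a joint likelihood for $r$ responses and $p$ predictors. Its theory concerns the global maximizer, but it is computed by local search in about $pk$ variables. We ask what the targeted components are principal components of, and use the answer to study the cost of global maximization. The components come from an eigendecomposition of predictors and responses together, in which the responses get a symmetric, possibly indefinite, $r\times r$ weight. The likelihood selects the weight that makes the discarded eigenvalues most nearly equal. There can be $p-1$ local optima already when $k=r=1$. We nevertheless solve the problem to any accuracy in polynomial time for every fixed $r$, whatever the value of $k$ and with no eigengap condition. For well-conditioned data of length $N$ and inverse polynomial accuracy, the time is $r^{O(r^2)}N^{O(1)}$. Having few components helps much less than having few responses: for fixed $k$ the problem can be solved in time $N^{O(k^2)}$, and under the exponential time hypothesis the exponent $k^2$ is optimal. With neither fixed, the problem is NP-hard.
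\end{abstract}

\section{Introduction}

Conventional principal components regression requires one eigendecomposition, that of the predictors' sample covariance matrix, and the responses have no influence on it. Targeted principal components regression (TPCR), proposed by \citet{Ekvall}, gives them influence by estimating the components and the regression from a single likelihood. In exchange, the eigendecomposition is replaced by a non-convex problem. That problem is handled in practice by a first order method, while the estimator's theory is about its global solution. It is therefore natural to ask whether the targeted components are still principal components of some matrix, and whether this can be used to find the global solution. We show that they are, and that the cost of finding them is governed by the number of responses.

To fix notation, let $Y\in\R{n\times r}$ and $X\in\R{n\times p}$ hold the responses and predictors, let $d=p+r$, and suppose throughout that $1\le k<p$ and that $Z=[Y,X]$ has full column rank. Write $S=Z^\tsp Z/n$, with blocks $S_Y$, $S_{YX}$, $S_{XY}$, and $S_X$. The parameter set $\Theta$ consists of the $\theta=(\beta,\Omega,\tau,\Psi)$ such that $\Omega\in\R{r\times r}$ is positive definite, $\tau>0$, $\Psi\in\R{p\times p}$ is positive semi-definite with rank at most $k$, and the columns of $\beta\in\R{p\times r}$ are in the column space of $\Psi$. With $\Sigma_X=\Psi+\tau I_p$ and $|\cdot|$ the determinant, TPCR minimizes
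\begin{equation}\label{eq:G}
 G_n(\theta)=\log|\Sigma|+\tr(S\Sigma^{-1}),\qquad
 \Sigma=\Sigma(\theta)=\begin{bmatrix}\Omega^{-1}+\beta^\tsp\Sigma_X\beta&\beta^\tsp\Sigma_X\\ \Sigma_X\beta&\Sigma_X\end{bmatrix}.
\end{equation}
We write $G_*=\inf_{\theta\in\Theta}G_n(\theta)$. The data are treated as fixed, so the model need not be correct.

Section \ref{sec:form} shows the matrix in question is
\begin{equation}\label{eq:gram}
 (XX^\tsp+Y\Phi^{-1}Y^\tsp)/n
\end{equation}
for a symmetric $\Phi\in\R{r\times r}$ that may have negative eigenvalues. Minimization of $G_n$ thereby reduces to a search over $r(r+1)/2$ numbers. Section \ref{sec:comp} has the two main results. The first is a global algorithm whose running time is polynomial in $n$, $p$, $k$, and the number of digits in the data and the answer, for every fixed $r$. The second says that when $r$ is unrestricted, the best possible running time is a polynomial whose degree is of order $k^2$, assuming the exponential time hypothesis. For comparison, trying every subset of $k$ predictors takes a polynomial of degree only $k+O(1)$.

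Several other methods combine responses and predictors in one decomposition. Principal covariates regression \citep{deJong} and target PCA \citep{Duan} use matrices like \eqref{eq:gram} with a positive scalar weight treated as a tuning parameter. The likelihoods of \citet{Yu}, \citet{Li}, and \citet{Ritchie} are close relatives of \eqref{eq:G}. They are optimized by local methods, and \citet{Cook} cautions that likelihoods of this kind may be multimodal. Our reduction adapts the eigenvalue form of the factor analysis likelihood \citep{Joreskog}; allowing negative unique variances there goes back to \citet{vanDriel}. Computational work on that likelihood includes convergence to stationary points \citep{Khamaru} and algebraic solution of small problems \citep{Fukasaku}. General quadratic optimization over subspaces is NP-hard \citep{Lai} and has tractable special cases \citep{Tang}, but those results do not cover \eqref{eq:G}. We are not aware of an earlier global algorithm or hardness result for TPCR.

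\section{Fixed-sample properties}\label{sec:form}
\subsection{Spectral form}

This section identifies the eigenproblem behind the estimator. Proofs of all results are in Appendix \ref{app}.

For a symmetric $\Phi\in\R{r\times r}$, let $D_\Phi=\diag(\Phi,I_p)$. Let $\nu_1\le\dots\le\nu_d$, $\nu_j=\nu_j(\Phi)$, be the eigenvalues of $S^{-1}D_\Phi$. They are real, and there are eigenvectors $v_j$ with $D_\Phi v_j=\nu_jSv_j$ that are orthonormal in the inner product defined by $S$. Call $\Phi$ admissible if $\nu_{k+1}>0$, and for such $\Phi$ define
\[
 \tau_\Phi=\frac1{d-k}\sum_{j>k}\frac1{\nu_j};\qquad
 h(\Phi)=\sum_{j>k}\log(\tau_\Phi\nu_j);\qquad
 \Sigma_\Phi=\tau_\Phi D_\Phi+\sum_{j\le k}(1-\tau_\Phi\nu_j)Sv_jv_j^\tsp S.
\]
Let $h_*$ be the infimum of $h$ over admissible $\Phi$.

\begin{theorem}\label{thm:form}
(a) A positive definite $\Sigma$ equals $\Sigma(\theta)$ for some $\theta\in\Theta$ if and only if
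\begin{equation}\label{eq:factor}
 \Sigma=\tau D_\Phi+FF^\tsp
\end{equation}
for some $\tau>0$, symmetric $\Phi$, and $F\in\R{d\times k}$. (b) For every admissible $\Phi$, $\Sigma_\Phi=\Sigma(\theta)$ for a $\theta\in\Theta$ with $G_n(\theta)=\log|S|+d+h(\Phi)$. Moreover, $G_*=\log|S|+d+h_*$. (c) If $\hat\theta$ minimizes $G_n$, then $\Sigma(\hat\theta)=\Sigma_\Phi$ for a minimizer $\Phi$ of $h$ and some choice of the $v_j$.
\end{theorem}

To interpret the theorem, suppose $\Phi$ is invertible. Then the $1/\nu_j$ are the non-zero eigenvalues of \eqref{eq:gram} and the $Zv_j$ are the corresponding eigenvectors. The estimator retains $k$ of them: all those with negative eigenvalues, followed by those with the largest positive ones. Unless the model fits $S$ exactly, the column space of $\hat\Psi$ is spanned by the covariances $X^\tsp Zv_j/n$ between the predictors and the retained eigenvectors. The quantity $h/(d-k)$ is the logarithm of the ratio of the arithmetic to the geometric mean of the discarded eigenvalues. Thus, TPCR weights the responses so that what is discarded looks as spherical as possible.

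Negative weights are not a technicality. If $k=r=1$, $\lambda$ is the largest eigenvalue of $\Sigma_X$, and $\rho^2$ is the population coefficient of determination, then $\tau\Phi=\Sigma_Y\{1-\rho^2\lambda/(\lambda-\tau)\}$, where $\Sigma_Y$ is the variance of the response. This is negative whenever $\rho^2>1-\tau/\lambda$. Latent variable models such as that of \citet{Yu} exclude these parameters, since in them $\tau\Phi$ is an error variance.

\subsection{Local minimizers}

With one response, $h$ is a function of a single variable, and one may hope the problem is then unimodal. The next result shows it is not, and also that the infimum need not be attained.

\begin{proposition}\label{prop:local}
Suppose $k=r=1$. (a) For every $p\ge2$ there is a positive definite $S$ for which $G_n$ has at least $p-1$ local minimizers in $\Theta$ with distinct values of $G_n$. (b) If $S_X=\diag(3,2,1)$, $S_{XY}=[0,0,1]^\tsp$, and $S_Y=2$, then $G_n$ has no global minimizer in $\Theta$.
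\end{proposition}

The data in (b) satisfy the conditions of Proposition 2.1 in \citet{Ekvall}, so the existence claim there needs a further condition. Our results do not rely on it, because we measure accuracy against the infimum $G_*$.

\section{Global optimization}\label{sec:comp}
\subsection{Few responses}

The input is now a rational $Z$, the number $k$, and a rational $\veps\in(0,1/2]$, together taking $N$ bits. An $\veps$-minimizer is a $\theta\in\Theta$ with rational entries and $G_n(\theta)\le G_*+\veps$. Algorithms are deterministic and time is counted in bit operations. With $\|\cdot\|$ the spectral norm, let
\[
 \kappa=\max\{2,\|S\|,\|S^{-1}\|\};\qquad \ell=\log(d\kappa/\veps),
\]
and note $\ell\le N^{O(1)}$ for every input.

\begin{theorem}\label{thm:r}
An $\veps$-minimizer can be computed in time $(r\ell)^{O(r^2)}N^{O(1)}$, where the implied constants are absolute. In particular, the time is polynomial in $N$ for every fixed $r$, uniformly in $k$.
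\end{theorem}

No separation between eigenvalues is assumed, and for fixed $r$ the dependence on accuracy is polynomial in $\log(1/\veps)$. More can be said when $\kappa$ and $1/\veps$ are bounded by a fixed power of $N$. This covers, for example, maximizing the likelihood of a well-conditioned sample to within a factor $1+1/n$. Since $(\log N)^m\le m!\,N$, the bound then becomes
\begin{equation}\label{eq:fpt}
 r^{O(r^2)}N^{O(1)}.
\end{equation}
That is, the degree of the polynomial does not grow with $r$, and the time remains polynomial as long as $r^2\log r=O(\log N)$.

Neither conclusion follows by evaluating $h$ on a grid, which would take on the order of $(1/\veps)^{cr^2}$ evaluations for some $c>0$. The main obstacle is that $h$ sums over only some of the roots of a polynomial, and is not smooth where $\nu_k=\nu_{k+1}$. Our proof (i) rewrites the objective as a sum over all roots of a function with a kink, (ii) replaces that function by a rational one of polylogarithmic degree, and (iii) uses that $\Phi$ enters only $r$ rows of $D_\Phi$ to show the resulting sum has low degree in $\Phi$, however large $p$ is. Step (ii) builds on \citet{Newman}. Rational approximation is used for a related purpose by \citet{Bravyi}, whose algorithm for quantum impurity models is quasi-polynomial in $1/\veps$. Reducing a low-rank problem to polynomial inequalities in few variables is also an established strategy \citep[e.g.][]{Razenshteyn}.

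\subsection{Few components}

Because $k$ is usually small, it is natural to ask for a bound like \eqref{eq:fpt} with $k$ in place of $r$. We show there is none under the exponential time hypothesis. By \citet{IPZ}, that hypothesis is equivalent to the existence of an $\alpha_0>0$ such that satisfiability of formulas with $m$ clauses of three literals (3-SAT) cannot be decided in time $O(2^{\alpha_0m})$.

\begin{theorem}\label{thm:k}
(a) An $\veps$-minimizer can be computed in time $N^{O(k^2)}$. (b) Under the exponential time hypothesis there is an $\alpha>0$ such that, for every large enough fixed $k$, no algorithm computes an $\veps$-minimizer in time $O(N^{\alpha k^2})$. (c) When $k$ and $r$ are part of the input, computing an $\veps$-minimizer is NP-hard. Claims (b) and (c) hold even if $\kappa\le6$ and $\veps=1/p$.
\end{theorem}

Part (a) follows from work on systems with few quadratic forms \citep{Barvinok, GP}, and most of the effort is in (b). The idea is to construct data for which the likelihood places one component in each of $k$ blocks of predictors. Every pair of blocks can then be made to impose one bilinear equation on its two components. We spend about $k$ pairs on making the components copies of the same vector, which leaves about $k^2/2$ pairs for arbitrary quadratic equations in that vector. The exponent thus counts pairs of components.

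\section{Final remarks}

Targeting replaces one eigenproblem by a family of them, indexed by a weight on the responses. The global optimum over that family can be found in time $N^{O(\min\{k,r\}^2)}$, and under the exponential time hypothesis this exponent cannot be improved as a function of $\min\{k,r\}$. The two parameters do not play the same role, however. On well-conditioned data, $r$ affects only a factor in front of a fixed polynomial, whereas $k$ must affect its degree.

Our algorithms use general decision procedures for polynomial inequalities, and we have not implemented them. The part most directly useful in practice is Theorem \ref{thm:form}: with one response, a fit obtained by local search can be checked by plotting $h$, and with two responses the search is three-dimensional. The hard instances are specially constructed and say nothing about typical samples from the model. We also do not know whether the factor $r^{O(r^2)}$ in \eqref{eq:fpt} is optimal, although by Theorem \ref{thm:k} it cannot be made polynomial in $r$ unless $\mathrm{P}=\mathrm{NP}$.

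\appendix
\section{Technical details}\label{app}

We use two other expressions for $G_n$. Separating the regression from the marginal part gives
\begin{equation}\label{eq:split}
 G_n(\theta)=-\log|\Omega|+n^{-1}\tr\{(Y-X\beta)^\tsp(Y-X\beta)\Omega\}+\log|\Sigma_X|+\tr(S_X\Sigma_X^{-1}).
\end{equation}
Next, let $\varphi(x)=\log x+1/x-1$, which is strictly decreasing on $(0,1]$, strictly increasing on $[1,\infty)$, and zero at one. If $\sigma_1\le\dots\le\sigma_d$ are the eigenvalues of $S^{-1}\Sigma$, then
\begin{equation}\label{eq:eig}
 G_n(\theta)=\log|S|+d+\sum_{j=1}^d\varphi(\sigma_j).
\end{equation}
For admissible $\Phi$, define $E(\Phi,\tau)=\sum_{j>k}\varphi(\tau\nu_j)$. Differentiation shows $\tau_\Phi$ is the unique minimizer of $E(\Phi,\cdot)$ and $E(\Phi,\tau_\Phi)=h(\Phi)$.

Let also $R=S_X-S_{XY}S_Y^{-1}S_{YX}$. For $L\in\R{p\times k}$ of rank $k$, let $Q_{XL}$ project onto the orthogonal complement of the column space of $XL$. Computing the determinant of the Gram matrix of $[Y,XL]$ from each of its two Schur complements gives
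\begin{equation}\label{eq:schur}
 |Y^\tsp Q_{XL}Y/n|=|S_Y|\,|L^\tsp RL|\,/\,|L^\tsp S_XL|.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:form}]
If $\theta\in\Theta$, the columns of $\Sigma_{XY}=\Sigma_X\beta$ are in the column space of $\Psi$. Hence \eqref{eq:factor} holds with
\begin{equation}\label{eq:Phi}
 FF^\tsp=[\Sigma_{XY},\Psi]^\tsp\Psi^+[\Sigma_{XY},\Psi];\qquad \tau\Phi=\Sigma_Y-\Sigma_{YX}\Psi^+\Sigma_{XY},
\end{equation}
where $\Psi^+$ is the pseudo-inverse. Conversely, suppose \eqref{eq:factor} holds and let $F_Y$ and $F_X$ be the first $r$ and last $p$ rows of $F$. Take $\Psi=F_XF_X^\tsp$, $\beta=\Sigma_X^{-1}F_XF_Y^\tsp$, and $\Omega^{-1}$ the Schur complement of $\Sigma_X$ in $\Sigma$. The column space of $F_X$ is invariant under $\Sigma_X^{-1}$, so $\theta\in\Theta$. This proves (a).

For admissible $\Phi$ we have $\tau_\Phi\le1/\nu_{k+1}$, so $1-\tau_\Phi\nu_j\ge0$ for $j\le k$ and $\Sigma_\Phi$ has the form \eqref{eq:factor}. With $V=[v_1,\dots,v_d]$,
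\begin{equation}\label{eq:diag}
 V^\tsp SV=I_d;\qquad V^\tsp\Sigma_\Phi V=\diag(1,\dots,1,\tau_\Phi\nu_{k+1},\dots,\tau_\Phi\nu_d).
\end{equation}
Thus $\Sigma_\Phi$ is positive definite, and the first claim in (b) follows from (a) and \eqref{eq:eig}. For the second, take any $\theta\in\Theta$ and write $\Sigma(\theta)$ as in \eqref{eq:factor}. Since $FF^\tsp$ is positive semi-definite with rank at most $k$, Weyl's inequalities give
\begin{equation}\label{eq:weyl}
 0<\sigma_{j-k}\le\tau\nu_j\le\sigma_j\qquad(j>k).
\end{equation}
In particular, $\Phi$ is admissible. Because $\varphi(x)=\varphi(\min\{x,1\})+\varphi(\max\{x,1\})$, where the first term is non-increasing, the second non-decreasing, and both non-negative,
\begin{equation}\label{eq:chain}
 h(\Phi)\le E(\Phi,\tau)\le\sum_{j>k}\left[\varphi(\min\{\sigma_{j-k},1\})+\varphi(\max\{\sigma_j,1\})\right]\le G_n(\theta)-\log|S|-d.
\end{equation}
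This completes the proof of (b).

If $\theta$ is a minimizer, (b) implies equality throughout \eqref{eq:chain}, so $\Phi$ minimizes $h$ and $\tau=\tau_\Phi$. The gradient with respect to $F$ also vanishes: $(\Sigma^{-1}-\Sigma^{-1}S\Sigma^{-1})F=0$. After a congruence taking $S$ to $I_d$, this says $\Sigma F=F$. Then $\Sigma$, $FF^\tsp$, and $D_\Phi$ have a common orthonormal eigenbasis, and $\Sigma$ is obtained from $\tau D_\Phi$ by raising at most $k$ eigenvalues to one. These must include all non-positive eigenvalues, and every such choice is in the model by (a). Since $\varphi$ is strictly decreasing on $(0,1]$, optimality requires raising the $k$ smallest, which proves (c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
For a unit vector $u$, let $s=u^\tsp S_Xu$, $\bar s=\tr(S_X)/p$, and $\tilde s=\max\{s,\bar s\}$. If $\Psi=(\lambda-\tau)uu^\tsp$ with $\lambda>\tau$, the marginal part of \eqref{eq:split} is strictly convex in $(1/\lambda,1/\tau)$. Its unconstrained minimizer is $\lambda=s$, $\tau=(p\bar s-s)/(p-1)$. Hence the infimum of $G_n$ over the $\theta$ whose $\Psi$ has column space spanned by $u$ is
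\[
 f(u)=d+\log\{S_Y-(u^\tsp S_{XY})^2/s\}+\log\tilde s+(p-1)\log\{(p\bar s-\tilde s)/(p-1)\},
\]
and it is attained if and only if $s>\bar s$.

For (b), $f=d+\log8$ at the third coordinate vector, while $G_n\ge d+\log16$ when $\Psi=0$. A minimizer must therefore have $\Psi\ne0$ and $s>\bar s=2$, which implies $u_3^2<1/2$. The last two terms of $f$ sum to at least $\log|S_X|=\log6$, so then $f(u)\ge d+\log(7/4)+\log6>d+\log8$, a contradiction.

For (a), let $A$ be symmetric and tridiagonal, $e_1$ the first coordinate vector, and $M(t)=(1+t^2)I_p-e_1e_1^\tsp-tA$. The polynomial $|M(t)|$ is monic of degree $2p$, has no constant term, and has coefficient $-\tr(A)$ for $t^{2p-1}$. We first show its coefficients can be prescribed.

Let $A_0$ have zeros on the diagonal and ones next to it. At $A_0$ we have $M(t)=B^\tsp B$, where $B$ is upper bidiagonal with $t$ on the diagonal and $-1$ above it. Thus $|M(t)|=t^{2p}$, and since $(B^{-1})_{il}=t^{i-l-1}$ for $l\ge i$, the adjugate of $M(t)$ has entries $\sum_{l\ge\max\{i,j\}}t^{i+j-2+2(p-l)}$. The derivative of $|M(t)|$ with respect to $A_{ij}$, $j\in\{i,i+1\}$, therefore has lowest order term a non-zero multiple of $t^{i+j-1}$. These orders are $1,\dots,2p-1$, so the map from $A$ to the coefficients of $t,\dots,t^{2p-1}$ has a triangular, invertible Jacobian at $A_0$.

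Fix $0<\rho_1<\dots<\rho_{2p-2}$ and let $w(t)=t(t+\sum_i\rho_i)\prod_i(t-\rho_i)$, which is negative on each $(\rho_{2l-1},\rho_{2l})$. We may assume its minima on these intervals are distinct: with $\rho_{2l-1}=l$ and $\rho_{2l}=l+\zeta^l$, they are of exact order $\zeta^{2l}$ as $\zeta\to0$. By the inverse function theorem, for small $\eta>0$ there is an $A$ near $A_0$ with $|M(t)|=\eta^{2p}w(t/\eta)$. The roots sum to zero, so $\tr(A)=0$. For $t=O(\eta)$, all but one eigenvalue of $M(t)$ is $1+O(\eta)$, so the smallest is $\mu(t)=|M(t)|\{1+O(\eta)\}$. Fixing a small $\eta$, $\mu$ vanishes at the endpoints of the $p-1$ intervals $\mathcal I_l=[\eta\rho_{2l-1},\eta\rho_{2l}]$ and has distinct negative minima $\mu_l$ on them.

Let $t(u)=u^\tsp Au/2$ and $f_0(u)=1-u_1^2-t(u)^2$, so that $u^\tsp M(t)u=f_0(u)+\{t-t(u)\}^2$. Then $f_0(u)\ge\mu\{t(u)\}$. If $t_l$ minimizes $\mu$ on $\mathcal I_l$ and $u$ is a corresponding unit eigenvector, then $t_l$ locally minimizes $t\mapsto u^\tsp M(t)u$, so $t(u)=t_l$ and $f_0(u)=\mu_l$. Hence, on the compact set $\mathcal U_l$ of unit vectors with $t(u)\in\mathcal I_l$, $f_0$ has minimum $\mu_l<0$ and is non-negative wherever $t(u)$ is an endpoint.

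Finally, take $S_Y=1$, $S_X=I_p+\delta A$, and $S_{XY}=\delta be_1$ with $b^2=2p/(p-1)$. On the $\mathcal U_l$ we have $s=1+2\delta t(u)>\bar s=1$, and Taylor expansion gives, uniformly,
\[
 f(u)=d+\delta^2b^2\{f_0(u)-1\}+O(\delta^3).
\]
For small $\delta>0$, $S$ is positive definite, and the minima of $f$ over the $\mathcal U_l$ are distinct and occur where $t(u)$ is interior to $\mathcal I_l$. Each is attained by a $\theta\in\Theta$ since $s>\bar s$. Every nearby point of $\Theta$ has a $\Psi$ of rank one with direction in $\mathcal U_l$, so $\theta$ is a local minimizer.
\end{proof}

We turn to Theorem \ref{thm:r}, for which we need three lemmas. The first confines the search to a bounded set; $\|\cdot\|_F$ is the Frobenius norm.

\begin{lemma}\label{lem:bound}
There is an absolute constant $C\ge1$ such that, if $K\ge(d\kappa/\veps)^C$, some $\theta\in\Theta$ has $G_n(\theta)\le G_*+\veps$ and, with $\Phi$ given by \eqref{eq:Phi}, satisfies (a) $\|\Phi\|_F\le K$, $1/K\le\tau\le K$, and $\nu_{k+1}(\Phi)\ge2/K$; and (b) $\Psi/\tau$ has trace at most $K$ and $k$ eigenvalues that are at least $1/K$.
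\end{lemma}

\begin{proof}
Start from a $\theta$ within $\veps/2$ of the infimum. Write $\Sigma_X=\sum_i\lambda_iu_iu_i^\tsp$ with $\lambda_1\ge\dots\ge\lambda_{k+1}=\dots=\lambda_p=\tau$, and let $U=[u_1,\dots,u_k]$. The marginal part of \eqref{eq:split} is $\sum_i(\log\lambda_i+a_i/\lambda_i)$, where $a_i=u_i^\tsp S_Xu_i\in[1/\kappa,\kappa]$. Moving each $\lambda_i$ to the nearest point of $[1/\kappa,\kappa]$ preserves the ordering and does not increase the sum. Adding $\veps/(2k\kappa)$ to $\lambda_1,\dots,\lambda_k$ then increases it by at most $\veps/2$. Now $\Psi$ has the column space of $U$, and $\|\Psi^+\|\le2k\kappa/\veps$.

Lastly, replace $\beta$ and $\Omega$ by their optimal values from the regression of $Y$ on $XU$. Then $\beta^\tsp S_X\beta\preceq S_Y$ gives $\|\beta\|\le\kappa$. Also, $\Omega^{-1}$ lies between $S_Y-S_{YX}S_X^{-1}S_{XY}$ and $S_Y$, so its eigenvalues are in $[1/\kappa,\kappa]$. It follows that $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are at most $\kappa^{O(1)}$. The bound on $\Phi$ is now by \eqref{eq:Phi}, and that on $\nu_{k+1}$ by \eqref{eq:weyl}, since $\sigma_1\ge1/(\kappa\|\Sigma^{-1}\|)$.
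\end{proof}

\begin{lemma}\label{lem:rational}
Given an integer $B\ge2$, one can compute in time $(\log2B)^{O(1)}$ integer polynomials $a(x,y)$ and $b(x,y)$, of degree $(\log2B)^{O(1)}$, such that $b\ne0$ and $|a/b-\varphi(\max\{x,y\})|\le1/B$ whenever $|x|\le B$ and $1/B\le y\le B$.
\end{lemma}

\begin{proof}
We use a version of Newman's construction with rational nodes. For $m\ge3$, let $P(x)=\prod_{i=0}^m(x+2^{-i})^m$ and $w=P(-x)/P(x)$. The function $x(1-w)/(1+w)$ is even and differs from $x$ by $2xw/(1+w)$. On $[0,2^{-m}]$ we have $0\le w\le1$. On $[2^{-m},1]$ we have $|w|\le3^{-m}$, since some $i$ has $|2^{-i}-x|\le(2^{-i}+x)/3$. Hence the function is within $2^{-m}$ of $|x|$ on $[-1,1]$. Substituting it in $\max\{x,y\}=(x+y)/2+B|(x-y)/(2B)|$ approximates the maximum to within $B2^{-m}$. If $2^m\ge2B^2$, the approximation lies in $[1/(2B),2B]$.

For $z$ in that interval, write
\[
 \log\frac{z+2^{-m}}{z+2^m}=\sum_{i=-m}^{m-1}\log(1-w_i),\qquad w_i=\frac{2^i}{z+2^{i+1}}\in(0,1/2).
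\]
Keeping $m$ terms in the power series of each logarithm gives a rational function $\Lambda(z)$ with no positive poles, and $\Lambda(z)-\Lambda(1)=\log z+O\{(B+m)2^{-m}\}$. Compose $\Lambda(z)-\Lambda(1)+1/z-1$ with the approximate maximum. Since $|\varphi'|\le4B^2$ on the interval, the total error is $O\{(B^3+m)2^{-m}\}$, so $m=O(\log B)$ suffices. Clearing denominators gives $a$ and $b$ with degree $O(m^4)$ and coefficients of $m^{O(1)}$ bits.
\end{proof}

The third lemma is the existential case of Theorem 1.1 in \citet{Renegar}.

\begin{lemma}\label{lem:renegar}
Consider a Boolean function of the signs of $m$ polynomials in $v$ real variables, with degrees at most $\Delta\ge2$ and integer coefficients of at most $B$ bits. Whether it is true at some point can be decided with $B^{O(1)}(m\Delta)^{O(v)}$ bit operations and $(m\Delta)^{O(v)}$ evaluations of the Boolean function.
\end{lemma}

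\begin{proof}[Proof of Theorem \ref{thm:r}]
It suffices to find a $6\veps$-minimizer. Since $\kappa\le\tr(S)+\tr(S^{-1})\le2d\kappa$, we can compute an integer $K$ that satisfies the condition of Lemma \ref{lem:bound} and $\log K=O(\ell)$. Put $\eta=K^{-7}$, so that $4dK^5\eta\le\veps$. By that lemma and \eqref{eq:chain}, some $(\Phi_0,\tau_0)$ satisfies the bounds in its part (a) and $E(\Phi_0,\tau_0)\le h_*+\veps$. Note $|\nu_j(\Phi)|\le\kappa K\le K^2/2$ whenever $\|\Phi\|_F\le K$.

\emph{Step 1: a rational objective.} Let $\rho=a/b$ be given by Lemma \ref{lem:rational} with $B=K^7$, let $m=\ell^{O(1)}$ bound the degrees of $a$ and $b$, and define
\[
 \tilde E(\Phi,\tau,c)=\sum_{j=1}^d\rho(\tau\nu_j,\tau c)-k\rho(\tau c,\tau c).
\]
We claim $|\tilde E-E|\le\veps$ whenever
\begin{equation}\label{eq:domain}
 \|\Phi\|_F\le K;\qquad 1/K\le\tau\le K;\qquad 1/K\le c\le\nu_{k+1}\le c+\eta.
\end{equation}
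Indeed, $\tilde E$ is within $2d\eta$ of $\sum_j\varphi(\tau\max\{\nu_j,c\})-k\varphi(\tau c)$. That expression equals $E$ at $c=\nu_{k+1}$, and it is $2dK^5$-Lipschitz in $c\ge1/K$ since $|\varphi'|\le K^4$ on $[K^{-2},\infty)$.

To bound the degree of $\tilde E$, consider the monic polynomial $\chi(z)=\prod_j(z-\nu_j)=|zS-D_\Phi|/|S|$. Its coefficients have degree at most $r$ in $\Phi$, because only $r$ rows of the determinant involve $\Phi$. For an indeterminate $t$, the product
\[
 \prod_{j=1}^d\{b(\tau\nu_j,\tau c)+t\,a(\tau\nu_j,\tau c)\}
\]
is the resultant of $\chi$ and a polynomial of degree at most $m$ in $z$. It is thus a Sylvester determinant of order $d+m$ in which only $m$ rows contain coefficients of $\chi$. Its coefficient of $t$ divided by its constant term is $\sum_j\rho(\tau\nu_j,\tau c)$. Hence $\tilde E$ is a ratio of polynomials of degree at most $rm$ in $\Phi$ and $O(dm)$ in $(\tau,c)$, and the denominator is non-zero on \eqref{eq:domain}.

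\emph{Step 2: locating $\nu_{k+1}$.} Let $\iota(c)$ be the number of $\nu_j$ less than $c$, which is the number of negative eigenvalues of $D_\Phi-cS$. If $I_p-cS_X$ is invertible, $\iota(c)$ is the number of negative eigenvalues of that matrix plus the number for the $r\times r$ Schur complement
\[
 \Phi-cS_Y-c^2S_{YX}(I_p-cS_X)^{-1}S_{XY}.
\]
Descartes' rule of signs is exact for polynomials with only real roots, so the latter number is determined by the signs of the $r$ non-leading coefficients of the characteristic polynomial. After multiplication by $|I_p-cS_X|^{2r}$, these are polynomials of degree at most $r$ in $\Phi$ and $O(rp)$ in $c$.

By univariate root isolation, cover the roots of $|I_p-cS_X|$ in polynomial time by at most $p$ open rational intervals of total length less than $\eta/2$. What remains of $[1/K,K^2]$ is a union of at most $p+1$ closed intervals. On each, the number of negative eigenvalues of $I_p-cS_X$ is a constant we can compute. For each pair $\mathcal I,\mathcal I'$ of these intervals, possibly equal, consider the system
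\begin{equation}\label{eq:system}
\begin{gathered}
 \|\Phi\|_F^2\le K^2,\quad 1/K\le\tau\le K,\quad c\in\mathcal I,\quad c'\in\mathcal I',\\
 c'\le c+\eta,\quad \iota(c)\le k<\iota(c'),\quad \tilde E(\Phi,\tau,c)\le y,
\end{gathered}
\end{equation}
where $y$ is a given rational number. The condition on $\iota$ says $c\le\nu_{k+1}<c'$, so every solution satisfies \eqref{eq:domain} and $E(\Phi,\tau)\le y+\veps$. Conversely, there are uncovered points within $\eta/2$ on each side of $\nu_{k+1}(\Phi_0)$. Thus, if $y\ge h_*+2\veps$, then $(\Phi_0,\tau_0)$ extends to a solution for some pair.

\emph{Step 3: deciding the system.} After multiplying the last inequality by its squared denominator, \eqref{eq:system} is a Boolean function of the signs of $O(r)$ polynomials. Their degree is at most $2rm$ in $\Phi$, and less than some $H=(d\ell)^{O(1)}$ in each of $\tau$, $c$, and $c'$. By the determinant formulas, they can be evaluated in polynomial time and their coefficients have $N^{O(1)}$ bits. Interpolation on a product grid therefore gives the coefficients in time $(r\ell)^{O(r^2)}N^{O(1)}$.

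Applying Lemma \ref{lem:renegar} now would cost $H^{O(r^2)}$, so we first lower the degree. Let $s=r^2$ and $g=\lceil H^{1/s}\rceil$. For each $x\in\{\tau,c,c'\}$, introduce variables $x_0=x,x_1,\dots,x_{s-1}$ and equations $x_{i+1}=x_i^g$. Rewrite every power of $x$ as a monomial in these variables by expanding its exponent in base $g$. The new system has $O(r^2)$ variables and polynomials, and total degree at most $2rm+3sg\le g(r\ell)^{O(1)}$. Since $g^s\le2^sH$, Lemma \ref{lem:renegar} decides it in time $(r\ell)^{O(r^2)}N^{O(1)}$. The same holds if we add an interval constraint on each entry of $\Phi$.

\emph{Step 4: recovering $\theta$.} We have $0\le h_*\le E(\Phi_0,\tau_0)\le K^{O(1)}$. Bisection on $y$, trying all pairs of intervals each time, thus finds a solvable system with $y\le h_*+3\veps$. Bisection on the entries of $\Phi$ then finds a rational symmetric $\hat\Phi$ with $\|\hat\Phi-\Phi\|\le\eta/K$ for some solution $(\Phi,\tau,c,c')$. This takes $N^{O(1)}$ decisions. By Weyl's inequalities $|\nu_j(\hat\Phi)-\nu_j(\Phi)|\le\eta$, so $\nu_{k+1}(\hat\Phi)\ge1/(2K)$ and
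\[
 h(\hat\Phi)\le E(\hat\Phi,\tau)\le E(\Phi,\tau)+4dK^5\eta\le h_*+5\veps.
\]

It remains to round $\Sigma_{\hat\Phi}$. In time polynomial in $N$ and $\log(1/\zeta)$ one can compute a rational $V$ for which $V^\tsp SV$ and $V^\tsp D_{\hat\Phi}V$ are within $\zeta$ of $I_d$ and $\diag\{\nu_j(\hat\Phi)\}$, respectively. For example, use a Cholesky factorization followed by Jacobi's method, whose linear convergence needs no eigengap \citep[Sections 8.5 and 8.7]{GVL}. Let $\hat\tau$ and $f_j$, $j\le k$, be rational numbers within $\zeta$ of $\tau_{\hat\Phi}$ and $\{1-\tau_{\hat\Phi}\nu_j(\hat\Phi)\}^{1/2}$. Let the $j$th column of $F$ be $f_j$ times that of $(V^\tsp)^{-1}$, and put $\hat\Sigma=\hat\tau D_{\hat\Phi}+FF^\tsp$.

Then $V^\tsp\hat\Sigma V$ is within $K^{O(1)}\zeta$ of the diagonal matrix in \eqref{eq:diag}, whose entries lie between $K^{-O(1)}$ and $K^{O(1)}$. For a small enough $\zeta=K^{-O(1)}$, therefore, $\hat\tau>0$, $\hat\Sigma$ is positive definite, and the sum in \eqref{eq:eig} is at most $h(\hat\Phi)+\veps$. The proof of Theorem \ref{thm:form}(a) converts $(\hat\tau,\hat\Phi,F)$ to a $\theta\in\Theta$ by rational operations, and $G_n(\theta)\le G_*+6\veps$.
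\end{proof}

For the upper bound in Theorem \ref{thm:k} we use Theorem 1.2 and Remark 1.3 of \citet{GP}, in the following form.

\begin{lemma}\label{lem:GP}
Let $q_1,\dots,q_m$ be polynomials of degree at most two in $v$ variables, and $w$ a polynomial of degree at most $\Delta\ge2$ in $m$ variables, all with integer coefficients of at most $B$ bits. In time $B^{O(1)}(\Delta v)^{O(m)}$ one can decide whether $w(q_1,\dots,q_m)$ has a real zero and, if it does, approximate one to within $2^{-B}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:k}(a)]
Following \citet[Section 3.1]{Ekvall}, write $\Psi=\tau LL^\tsp$ with $L$ of rank $k$ and minimize \eqref{eq:split} in the remaining parameters. Their optimal values are rational functions of $L$. By \eqref{eq:schur} and the Woodbury identity, the minimum is $H_n(L)+d-p\log p$, where
\[
 e^{H_n(L)}=|S_Y|\frac{|L^\tsp RL|}{|L^\tsp S_XL|}\,|I_k+L^\tsp L|\left[\tr(S_X)-\tr\{(I_k+L^\tsp L)^{-1}L^\tsp S_XL\}\right]^p.
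\]
Take $K$ as in the previous proof. By Lemma \ref{lem:bound}(b), imposing $\tr(L^\tsp L)\le K$ and $|L^\tsp L|\ge K^{-k}$ costs at most $\veps$. These two conditions and $e^{H_n(L)}\le y$ are polynomial inequalities of degree $O(kp)$ in the entries of $L^\tsp L$, $L^\tsp S_XL$, and $L^\tsp RL$. Adding three squared slack variables and summing squares gives one equation in $O(k^2)$ quadratics, which Lemma \ref{lem:GP} solves in time $N^{O(k^2)}$.

On the constraint set $|H_n|\le N^{O(1)}$, so $N^{O(1)}$ bisection steps on $y$ give an equation whose solutions are within $2\veps$ of optimal. On that set the smallest singular value of $L$ is at least $K^{-k}$, so the gradient of $H_n$ is at most $K^{O(k)}$ within distance $K^{-k}/2$ of it. Approximating a solution to $N^{O(1)}$ bits therefore gives a $3\veps$-minimizer, which suffices.
\end{proof}

We prove the lower bounds by a sequence of reductions. Fix $k\ge5$ and a 3-SAT formula with $m$ clauses. Let $k'$ be the largest odd number not exceeding $k$, let $q=\lfloor k'(k'-3)/8\rfloor$, and from now on let $K=k2^{\lceil m/q\rceil}$. We write $O_*(x)$ for a quantity of norm at most $K^{O(1)}x$, with an absolute exponent. Small parameters are taken to be reciprocals of integers, and every construction takes time $O_*(1)$. The first reduction uses the grouping device of \citet{PW}.

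\begin{lemma}\label{lem:quad}
One can construct $\gamma=K^{-O(1)}$ and rational symmetric matrices $B_1,\dots,B_{4q}$ of order $s=O_*(1)$, with $\|B_l\|\le1$, such that (a) if the formula is satisfiable, some unit vector has $v^\tsp B_lv=0$ for all $l$; and (b) otherwise every unit vector has $\max_l|v^\tsp B_lv|\ge\gamma$.
\end{lemma}

\begin{proof}
A clause holds if and only if the sum of its literals equals one plus the sum of two new binary variables. This gives $m$ linear equations in at most $5m$ binary variables, with residuals at most $3$ in absolute value. Split the equations into $q$ groups of size at most $\lceil m/q\rceil$ and add those in each group with weights $1,4,4^2,\dots$. A weighted sum of residuals vanishes only if all of them do. Split the variables too into $q$ groups, padded so that each has $T=2^{\lceil5m/q\rceil}$ assignments. Let $w_{ai}\in\mathbb Z^q$ be the contribution of assignment $i$ of group $a$ to the $q$ equations, with the constant terms included in the first group. Then $w_{ai}=O_*(1)$, and the formula is satisfiable if and only if $\sum_aw_{a,i_a}=0$ for some $i_1,\dots,i_q$.

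Let $v$ have coordinates $v_0$, $y_a$, and $x_{ai}$, for $a\le q$ and $i\le T$. Consider the $3q$ quadratic forms
\[
 \sum_ix_{ai}^2-v_0^2,\qquad\sum_ii\,x_{ai}^2-v_0y_a,\qquad\sum_ii^2x_{ai}^2-y_a^2,
\]
and the $q$ coordinates of $\sum_{a,i}w_{ai}x_{ai}^2$. A solution $i_1,\dots,i_q$ gives a common zero, with $v_0=1$, $y_a=i_a$, and $x_{ai}$ the indicator of $i=i_a$.

Conversely, suppose all forms are at most $\gamma\le1/(8qT^2)$ in absolute value at a unit vector. The first and third families give $1\le4qT^2(v_0^2+\gamma)$, so $v_0^2\ge1/(8qT^2)$. Rescale so that $v_0=1$. The forms are then bounded by $\gamma'=8qT^2\gamma\le1$, we have $|y_a|\le2T$, and
\[
 \sum_i(i-y_a)^2x_{ai}^2\le(1+|y_a|)^2\gamma'\le9T^2\gamma'.
\]
If $i_a$ is an index nearest to $y_a$, it follows that $\sum_{i\ne i_a}x_{ai}^2\le36T^2\gamma'$ and $|x_{a,i_a}^2-1|\le37T^2\gamma'$. Hence the integer vector $\sum_aw_{a,i_a}$ is $O_*(\gamma)$, and so it is zero if $\gamma=K^{-O(1)}$ is small enough. Dividing the forms and $\gamma$ by a common integer gives $\|B_l\|\le1$.
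\end{proof}

We next attach a matrix $M_{ij}$ of order $s+1$ to each pair $1\le i<j\le k$. Arrange $1,\dots,k'$ in a cycle and let $M_{ij}=\diag(1,-I_s)$ for neighbors. There are $k'(k'-3)/2\ge4q$ other pairs among $1,\dots,k'$; give $4q$ of them the matrices $\diag(0,B_l)$. Let all remaining $M_{ij}$ be zero. Put $\eta=\{\gamma/(30k^2)\}^2$ and $g=\eta^3/k$, and let $e$ be the first coordinate vector. For orthogonal projections $\Pi_1,\dots,\Pi_k$ on $\R{s+1}$, define
\[
 W(\Pi)=\sum_{i<j}(j-i)^2\|\Pi_iM_{ij}\Pi_j\|_F^2+\frac{\eta^2}k\sum_{i=1}^{k'}(1/2-e^\tsp\Pi_ie).
\]

\begin{lemma}\label{lem:cycle}
If the formula is satisfiable, $W=0$ for some projections of rank one. Otherwise $W\ge g$ for all projections, whatever their ranks.
\end{lemma}

\begin{proof}
For the first claim take every $\Pi_i=uu^\tsp$, where $u=[1,v^\tsp]^\tsp/\sqrt2$ and $v$ is from Lemma \ref{lem:quad}(a). For the second, suppose $W<g$ and let $x_i=e^\tsp\Pi_ie\in[0,1]$. Then $\|\Pi_iM_{ij}\Pi_j\|\le\eta$ for all pairs, and $\sum_{i\le k'}(x_i-1/2)>-\eta$. When $x_i>0$, let $u_i=\Pi_ie/\sqrt{x_i}$. This is a unit vector in the range of $\Pi_i$, of the form $[\sqrt{x_i},v_i^\tsp]^\tsp$, and $|u_i^\tsp M_{ij}u_j|\le\eta$. For neighbors with $x_ix_j>0$,
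\[
 x_i+x_j-1=(\sqrt{x_ix_j}-\|v_i\|\|v_j\|)(\sqrt{x_ix_j}+\|v_i\|\|v_j\|)\le\eta,
\]
because the first factor is at most $u_i^\tsp M_{ij}u_j$ and the second is in $[0,1]$. The bound $x_i+x_j-1\le\eta$ is trivial if $x_ix_j=0$.

The $k'$ numbers $x_i+x_j-1$ sum to more than $-2\eta$, so each is at most $2k\eta$ in absolute value. Because the cycle is odd, $2x_i-1$ is an alternating sum of them, whence $|x_i-1/2|\le k^2\eta$ for all $i\le k'$. In particular, these $v_i$ are all defined, and for neighbors
\[
 \|v_i-v_j\|^2\le2-(\sqrt{x_i}+\sqrt{x_j})^2+2\eta\le6k^2\eta.
\]
Thus $\|v_i-v_1\|\le3k^2\sqrt\eta$ for $i\le k'$, and the pair carrying $B_l$ gives $|v_1^\tsp B_lv_1|\le7k^2\sqrt\eta$. Since $\|v_1\|^2\ge1/4$, all forms are at most $28k^2\sqrt\eta<\gamma$ in absolute value at $v_1/\|v_1\|$. By Lemma \ref{lem:quad}(b), the formula is satisfiable.
\end{proof}

We now replace the $k$ projections by a single one. Let $r=k(s+1)$ and $p>r$. Divide the first $r$ coordinates of $\R p$ into blocks $1,\dots,k$ of size $s+1$, and call the remaining coordinates block $0$. Let $A$ be the diagonal matrix equal to $i$ on block $i$, and let $P_r$ project onto the first $r$ coordinates.

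\begin{lemma}\label{lem:single}
One can construct $\omega=K^{-O(1)}$, a rational $c_0$, and a rational symmetric $C=P_rCP_r=O_*(1)$, whose non-zero entries do not depend on $p$, such that
\[
 J(P)=\tr(PA^2)-\tr(PAPA)+\tr(PC)+c_0
\]
has the following properties for every $p>r$: (a) if the formula is satisfiable, $J(P)\le\omega$ for some orthogonal projection $P=P_rPP_r$ of rank $k$; and (b) otherwise $J(P)\ge3\omega$ for every orthogonal projection $P$.
\end{lemma}

\begin{proof}
Write $P_{ij}$ for the blocks of $P$, set $M_{0j}=0$, and let sums over $i<j$ include $i=0$. Define an affine function of the diagonal blocks by
\[
 \Lambda(P)=\sum_{i<j}(j-i)^2\tr(M_{ij}^\tsp P_{ii}M_{ij}+M_{ij}^\tsp M_{ij}P_{jj}-M_{ij}^\tsp M_{ij})+\frac{2\eta^2}k\sum_{i=1}^{k'}(1/2-e^\tsp P_{ii}e),
\]
and, for a $\xi\in(0,1)$ to be chosen, let
\[
 J(P)=\sum_{i<j}(j-i)^2\|P_{ij}-\xi M_{ij}\|_F^2+\xi^2\Lambda(P).
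\]
This has the stated form, because for a projection
\[
 \sum_{i<j}(j-i)^2\|P_{ij}\|_F^2=\|AP-PA\|_F^2/2=\tr(PA^2)-\tr(PAPA).
\]
Consider a block-diagonal projection $\Pi$ with blocks $\Pi_i$, and put $\bar M_{ij}=\Pi_iM_{ij}\Pi_j+(I-\Pi_i)M_{ij}(I-\Pi_j)$. This is an orthogonal projection of $M_{ij}$ in the Frobenius inner product. Its squared norm is $2\|\Pi_iM_{ij}\Pi_j\|_F^2+\|M_{ij}\|_F^2-\|\Pi_iM_{ij}\|_F^2-\|M_{ij}\Pi_j\|_F^2$, so
\begin{equation}\label{eq:W}
 \sum_{i<j}(j-i)^2\|\bar M_{ij}\|_F^2+\Lambda(\Pi)=2W(\Pi).
\end{equation}
The remainders below are measured in Frobenius norm, and their bounds do not depend on $p$.

Suppose the formula is satisfiable. Take $\Pi_1,\dots,\Pi_k$ from Lemma \ref{lem:cycle} and $\Pi_0=0$. Let $M$ be symmetric with blocks $M_{ij}$ for $i<j$ and zero diagonal blocks. With the skew-symmetric $\Xi=M\Pi-\Pi M$, set $P=e^{\xi\Xi}\Pi e^{-\xi\Xi}$. Then $P=P_rPP_r$ is a projection of rank $k$, and
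\[
 P=\Pi+\xi\{(I-\Pi)M\Pi+\Pi M(I-\Pi)\}+O_*(\xi^2).
\]
Hence $P_{ij}-\xi M_{ij}=-\xi\bar M_{ij}+O_*(\xi^2)$, and $J(P)=O_*(\xi^3)$ by \eqref{eq:W}.

Suppose instead the formula is unsatisfiable. We show $J(P)\ge2g\xi^2-O_*(\xi^3)$, and may assume $J(P)\le2\xi^2$. Write $P=P^{(1)}+P^{(2)}$, where $P^{(1)}$ is the block-diagonal part. Since $\Lambda(P)=O_*(1)$, we have $P^{(2)}=O_*(\xi)$. The diagonal blocks of $P^2=P$ then give $P^{(1)}-(P^{(1)})^2=O_*(\xi^2)$. Round the eigenvalues of each $P_{ii}$ to the nearer of zero and one, and call the result $\Pi$. As $\min\{x,1-x\}\le2x(1-x)$ on $[0,1]$, we get $P^{(1)}-\Pi=O_*(\xi^2)$, so $\Delta=P-\Pi=O_*(\xi)$.

Now $P^2=P$ reads $\Pi\Delta+\Delta\Pi+\Delta^2=\Delta$, which shows that $\Pi\Delta\Pi$ and $(I-\Pi)\Delta(I-\Pi)$ are $O_*(\xi^2)$. The orthogonal projection taking $M_{ij}$ to $\bar M_{ij}$ therefore takes $P_{ij}-\xi M_{ij}$ to $-\xi\bar M_{ij}+O_*(\xi^2)$. It does not increase norms, and $\Lambda(P)=\Lambda(\Pi)+O_*(\xi^2)$, so \eqref{eq:W} and Lemma \ref{lem:cycle} give the claimed bound.

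To conclude, take $\xi=K^{-O(1)}$ small enough that both $O_*(\xi^3)$ terms are at most $\omega=g\xi^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:k}(b) and (c)]
Given $\theta\in\Theta$, let $U\in\R{p\times k}$ have orthonormal columns whose span contains the column space of $\Psi$. With $P=UU^\tsp$ and $Q=I_p-P$, we have $\Sigma_X=U\Sigma_UU^\tsp+\tau Q$ for some $\Sigma_U\succeq\tau I_k$. Minimizing \eqref{eq:split} for fixed $U$ without this order constraint, and using \eqref{eq:schur}, gives
\begin{equation}\label{eq:profile}
 G_n(\theta)\ge f(P):=d+\log|S_Y|+\log|U^\tsp RU|+(p-k)\log\frac{\tr(QS_X)}{p-k}.
\end{equation}
The value $f(P)$ is attained in $\Theta$ if all eigenvalues of $U^\tsp S_XU$ exceed $\tr(QS_X)/(p-k)$.

Take $A$ and $C$ as in Lemma \ref{lem:single}, and let $\Gamma$ be the leading $r\times r$ block of $P_r-\delta^2(A^2+C)/2$. Here $\delta>0$ is small enough that $\delta k\le1/2$ and $\|\Gamma-I_r\|\le1/2$. Define
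\[
 S_Y=\Gamma;\qquad S_{YX}=[\Gamma,0];\qquad S_X=I_p+\delta A+\diag(\Gamma,0).
\]
Then $R=I_p+\delta A$. The matrix $S$ is the covariance matrix of $(y,[y^\tsp,0]^\tsp+z)$ for uncorrelated $y$ and $z$ with covariance matrices $\Gamma$ and $R$. The eigenvalues of those are in $[1/2,3/2]$, and the squared singular values of the linear map are in $[1/3,3]$, so $\kappa\le6$.

We expand the last two terms of $f$. First,
\[
 \log|U^\tsp RU|=\delta\tr(PA)-\delta^2\tr(PAPA)/2+O(k^4\delta^3).
\]
Second, $x=\tr\{Q(S_X-I_p)\}$ lies in $[0,2r]$, and for $p>5r$ the last term is $(p-k)\log\{1+x/(p-k)\}=x+O(r^2/p)$. Since $S_X-I_p=P_r+\delta A-\delta^2(A^2+C)/2$, the terms $\delta\tr(PA)$ cancel, and uniformly in $P$
\[
 f(P)=f_1+\{k-\tr(PP_r)\}+\delta^2J(P)/2+O(k^4\delta^3+r^2/p),
\]
where $f_1=d+\log|\Gamma|+\tr(S_X-I_p)-k-\delta^2c_0/2$. Choose first $\delta=K^{-O(1)}$ and then $p=K^{O(1)}$ so that the remainder is at most $\delta^2\omega/4$ and $1/p\le\delta^2\omega/8$.

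If the formula is unsatisfiable, then $\tr(PP_r)\le k$, Lemma \ref{lem:single}(b), and \eqref{eq:profile} give $G_*\ge f_1+5\delta^2\omega/4$. If it is satisfiable, take $P$ from Lemma \ref{lem:single}(a). Then $\tr(PP_r)=k$, $U^\tsp S_XU\succeq(3/2)I_k$, and $\tr(QS_X)/(p-k)<3/2$. Hence $f(P)$ is attained and $G_*\le f_1+3\delta^2\omega/4$. The two cases are at least $4/p$ apart, so evaluating $G_n-f_1$ to within $1/p$ at a $(1/p)$-minimizer decides satisfiability.

It remains to realize $S$ by rational data. Symmetric Gaussian elimination writes $S=\sum_jc_jz_jz_j^\tsp$ with rational $z_j$ and rational $c_j>0$. Each $c_j=a/b=ab/b^2$ is a sum of polynomially many rational squares, because every power of two in the binary expansion of $ab$ is a sum of one or two squares. This gives a rational $Z_0$ with $Z_0^\tsp Z_0=S$. Append zero rows until the number of rows $n$ is a perfect square, and let $Z=\sqrt nZ_0$.

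The whole reduction takes time $K^{O(1)}$, so $N\le K^{O(1)}$. Taking $k$ of order $\sqrt m$ with $q\ge m$ makes $K=2k$, which proves (c). For (b), fix $k$. Since $q$ is of order $k^2$, we have $N=O(2^{C_1m/k^2})$ for an absolute constant $C_1$. An algorithm with running time $O(N^{\alpha k^2})$, together with the reduction and the final evaluation, would decide 3-SAT in time $O(2^{C_2(\alpha+k^{-2})m})$ for an absolute constant $C_2$. For $\alpha=\alpha_0/(2C_2)$ and all large enough $k$, this contradicts the exponential time hypothesis.
\end{proof}

\end{document}
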